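# An Order-Optimal Slope Constraint on OPF Surrogates for Local Volt/Var Control of Linearized Grids with Time-Varying Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incremental Volt/Var controllers built from separable surrogates $\psi_n(q_n)+\phi_n(v_n)$ of optimal power flow (OPF) solutions, with $\phi_n$ nonincreasing, on a linearized distribution grid (DG) with reactance matrix $\mathbf X$. Let $L_\psi$ and $L_\phi$ be the Lipschitz constants. For constant loads and smooth decreasing $\phi_n$, it is known that $L_\psi<1$ and a small stepsize give a unique, locally stable equilibrium, however large $L_\phi$ is. We ask which slopes are admissible when the loads vary arbitrarily in time. If $L_\psi^2(1+L_\phi\|\mathbf X\|/4)<1$ and the stepsize is at most $2/(2+L_\phi\|\mathbf X\|)$, all solutions converge to one another exponentially. Over positive definite $\mathbf X$, the constant 4 in this statement is optimal. Our main result is that the constraint is necessary in the worst case on radial feeders too, up to replacing 4 by a very large absolute constant, and that reducing the stepsize does not help. In particular, for every $L_\psi\in(0,1)$ there is a feeder on which deadband controllers are destabilized by periodic loads whose uncontrolled voltages never leave the deadband.

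## I. Introduction

Distributed energy resources (DERs) can regulate the voltages of a DG by adjusting their reactive power in response to local measurements. Such Volt/Var controllers are needed because loads and generation fluctuate, yet their stability is usually certified with the loads held fixed. Yuan, Cavraro, and Cortés [1] learn these controllers from OPF solutions and give each one its own reactive power as a second argument. One of their stability conditions limits only the slope in this new argument and leaves the voltage slope free. We ask how much of that freedom survives when the loads move.

*Literature Review:* Monotone controllers that depend on voltage alone and share a stepsize are well understood. They are globally stable for any slope if the stepsize is small [2], [3], and they are input-to-state stable [4]. Tracking bounds for gradient projection on a time-varying quadratic cost appear in [5]. For surrogates that also depend on reactive power, [1] gives two conditions. The coupled voltage-power slope constraint (CVP-SC) makes the closed loop a contraction, so it extends to time-varying loads, but it allows only shallow voltage curves. The reactive power slope constraint (RP-SC) allows steep curves and is established for constant loads.

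The closed loop has the form of a firing-rate network with symmetric weights. Contraction [6] of such networks is proved in [7] for equal leak rates, and matrix inequality certificates are given in [8]. Global stability of the equilibrium with unequal leak rates is studied in [9]. Stability for each constant input is known not to imply a unique response to periodic inputs, both for general systems [10] and for Lur'e systems [11]. Those examples use plants chosen for the purpose. To our knowledge, it has not been asked whether a radial feeder can behave in this way, or at which slopes.

*Statement of Contributions:* We work with the linearized model and separable Lipschitz surrogates that are nonincreasing in voltage.¹ We identify the slope constraint
$$L_\psi^2\left(1+\tfrac14L_\phi\|\mathbf X\|\right)<1. \tag{C3}$$
Theorem III.1 shows that (C3) and a stepsize bound make the closed loop a contraction for every load profile. Theorem III.2 shows that the constant 4 cannot be increased if $\mathbf X$ ranges over positive definite matrices.

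The main result, Theorem III.5, concerns actual feeders. For each $L_\psi\in(0,1)$ we construct a feeder without laterals, with $L_\phi\|\mathbf X\|$ within an absolute factor of the limit set by (C3). On it, for every stepsize allowed in [1] and every shape of the voltage curves, some periodic load has two different periodic responses. The largest loop gain $L_\phi\|\mathbf X\|$ that is safe on all radial feeders is therefore of exact order $(1-L_\psi^2)/L_\psi^2$.

¹ Boldface letters denote vectors and matrices, and $A_n$ is the $n$-th diagonal entry of a diagonal matrix $\mathbf A$. The norm $\|\cdot\|$ is the Euclidean, $L^2$, or induced operator norm, and $\|\mathbf d\|_{\mathbf M}^2=\mathbf d^\top\mathbf M\mathbf d$. We write $\mathbb 1_I$ for the indicator of an interval $I$, and $g\otimes g$ for the operator $f\mapsto\langle f,g\rangle g$. Lipschitz constants are the least possible ones.

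## II. DG Modeling and Problem Formulation

We use the model of [1]. A radial DG hosts $C$ DERs. DER $n$ injects reactive power $q_n\in\mathcal Q_n$, where $\mathcal Q_n$ is a compact interval with 0 in its interior, and $\mathcal Q=\prod_n\mathcal Q_n$. The linearized voltages at the DER buses are
$$\mathbf v(t)=\mathbf X\mathbf q(t)+\hat{\mathbf v}(t),\qquad \mathbf X=\mathbf X^\top\succ0.$$
The uncontrolled voltage $\hat{\mathbf v}(t)$ collects the effect of all other injections. We call any sequence $\hat{\mathbf v}(\cdot)$ a *load profile*. Since the resistance matrix is positive definite, every load profile is produced by suitable active power injections.

The entry $X_{nn'}$ is the reactance shared by the paths from the substation to DERs $n$ and $n'$. A *line feeder* is a DG whose graph is a path. Its DERs have distinct positions $x_n>0$, measured in reactance from the substation, and
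$$X_{nn'}=\min\{x_n,x_{n'}\}. \tag{1}$$

**Assumption II.1** *(Separable equilibrium functions):* DER $n$ uses a function $h_n:\mathcal Q_n\times\mathbb R\to\mathcal Q_n$ of the form $h_n(q,v)=\psi_n(q)+\phi_n(v)$, where $\psi_n$ and $\phi_n$ are Lipschitz and $\phi_n$ is nonincreasing.

Let $L_\psi$ and $L_\phi$ be the largest Lipschitz constants of the $\psi_n$ and the $\phi_n$, and let $\kappa=L_\phi\|\mathbf X\|$ be the *loop gain*. For a stepsize $\epsilon\in(0,1]$, the closed loop is
$$\mathbf q(t+1)=(1-\epsilon)\mathbf q(t)+\epsilon\,\mathbf h\big(\mathbf q(t),\mathbf X\mathbf q(t)+\hat{\mathbf v}(t)\big). \tag{2}$$
It leaves $\mathcal Q$ invariant, and all solutions below start in $\mathcal Q$.

In this notation, CVP-SC is $L_\psi+\kappa<1$. RP-SC asks that the $\phi_n$ be decreasing and that $L_\psi<1$. For continuously differentiable functions and a constant load, RP-SC gives a unique equilibrium, which is locally asymptotically stable if [1, Theorem III.3]
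$$\epsilon<\frac{2}{1+L_\psi+\kappa}. \tag{3}$$

We say that (2) *forgets its initial condition* if, for every load profile, the difference of any two solutions tends to zero. This is a minimal requirement on a surrogate of the OPF solution, which is a function of the loads alone. Our problem is to find the slopes that guarantee it.

Taking difference quotients shows that the difference $\mathbf d$ of two solutions satisfies
$$\mathbf d(t+1)=\mathbf J(t)\mathbf d(t),\qquad \mathbf J(t)=(1-\epsilon)\mathbf I+\epsilon\mathbf\Psi(t)-\epsilon\mathbf D(t)\mathbf X, \tag{4}$$
where $\mathbf\Psi(t)$ and $\mathbf D(t)$ are diagonal, $|\Psi_n(t)|\le L_\psi$, and $0\le D_n(t)\le L_\phi$.

## III. Slope Constraints for Time-Varying Loads

We first prove that (C3) is sufficient, and then that it is necessary on line feeders up to a constant.

### A. A Sufficient Constraint

The next proof centers the range of the voltage slopes, as in the circle criterion [12]. It applies to every symmetric $\mathbf X\succ0$.

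**Theorem III.1** *(Contraction for every load profile):* Let Assumption II.1 and (C3) hold, and let $\epsilon\le2/(2+\kappa)$. Set
$$\gamma=1-L_\psi^2(1+\kappa/4),\qquad \rho=\sqrt{1-2\epsilon\gamma/3},\qquad \mathbf M=\mathbf I+\tfrac12L_\phi\mathbf X.$$
Then, for every load profile, any two solutions of (2) satisfy
$$\|\mathbf q(t)-\mathbf q'(t)\|_{\mathbf M}\le\rho^t\,\|\mathbf q(0)-\mathbf q'(0)\|_{\mathbf M}.$$

*Proof.* Fix $t$ in (4). Put $\mathbf Y=\frac12L_\phi\mathbf X$ and write $\mathbf D=\frac12L_\phi(\mathbf I-\mathbf S)$ with $\|\mathbf S\|\le1$. Then
$$\mathbf J\mathbf d=\mathbf d-\epsilon(\mathbf M\mathbf d-\mathbf w),\qquad \mathbf w=\mathbf\Psi\mathbf d+\mathbf S\mathbf Y\mathbf d.$$
The stepsize bound says that $\epsilon\|\mathbf M\|\le1$. Hence
$$\|\mathbf J\mathbf d\|_{\mathbf M}^2-\|\mathbf d\|_{\mathbf M}^2\le-2\epsilon(\mathbf M\mathbf d)^\top(\mathbf M\mathbf d-\mathbf w)+\epsilon\|\mathbf M\mathbf d-\mathbf w\|^2=-\epsilon\big(\|\mathbf M\mathbf d\|^2-\|\mathbf w\|^2\big).$$
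Let $u_1=\|\mathbf d\|$ and $u_2=(\mathbf d^\top\mathbf Y\mathbf d)^{1/2}$. We have
$$\|\mathbf M\mathbf d\|^2=u_1^2+2u_2^2+\|\mathbf Y\mathbf d\|^2,\qquad \|\mathbf w\|\le L_\psi u_1+\|\mathbf Y\mathbf d\|,\qquad \|\mathbf Y\mathbf d\|\le\sqrt{\kappa/2}\,u_2.$$
Therefore
$$\|\mathbf M\mathbf d\|^2-\|\mathbf w\|^2\ge(1-L_\psi^2)u_1^2-2L_\psi\sqrt{\kappa/2}\,u_1u_2+2u_2^2.$$
This quadratic form has determinant $2\gamma>0$ and trace in $(0,3]$. It is thus at least $\frac23\gamma(u_1^2+u_2^2)=\frac23\gamma\|\mathbf d\|_{\mathbf M}^2$. ∎

By Banach's fixed-point theorem, each constant or periodic load then has a unique constant or periodic response, which attracts all solutions. If $\mathbf q^\sharp(t)$ is the equilibrium for the load frozen at time $t$, the triangle inequality gives the tracking bound
$$\limsup_{t\to\infty}\|\mathbf q(t)-\mathbf q^\sharp(t)\|_{\mathbf M}\le\frac1{1-\rho}\sup_t\|\mathbf q^\sharp(t+1)-\mathbf q^\sharp(t)\|_{\mathbf M}.$$

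**Theorem III.2** *(Optimality of the constant over positive definite matrices):* Let $C\ge5$ be odd and $\epsilon=2/C^2$. There are a symmetric $\mathbf X\succ0$ with $\|\mathbf X\|=1$, continuously differentiable functions satisfying Assumption II.1 with
$$L_\psi\le\frac2{C-2},\qquad L_\phi\le C^2-2,$$
and a periodic load profile for which (2) has two distinct periodic solutions. Consequently, Theorem III.1 becomes false if 4 is replaced by any larger number.

*Proof.* Write $L=2/(C-2)$ and $\ell=C^2-2$, so that $\epsilon\ell=2(1-\epsilon)$. We first find a periodic solution of (4). For $t=0,\dots,C-1$, let
$$u_t=\frac1C+\frac\epsilon C\Big(t-\frac{C-1}2\Big),\qquad z_t=(-1)^tu_t-\frac\epsilon2,$$
and extend $z$ periodically. Since $\sum_t(-1)^tu_t=1/C=C\epsilon/2$, the sequence $z$ has zero mean. For $0\le t<C$ we have $|z_t|=u_t-(-1)^t\epsilon/2$ and $|z_t+\epsilon|=u_t+(-1)^t\epsilon/2$. It follows that, for all $t$ including $t=C-1$,
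$$|z_{t+1}+\epsilon|=|z_t|+\epsilon/C,\qquad |z_t|<1/C+\epsilon. \tag{5}$$

Take $\mathbf X=\mathbf I-\frac{1-\xi}C\mathbf 1\mathbf 1^\top$ with $\xi\in(0,1)$, and $d_n(t)=1+z_{t+n}$. Then $(\mathbf X\mathbf d(t))_n=z_{t+n}+\xi$. With $i=t+n$, row $n$ of (4) reads
$$z_{i+1}+\epsilon+(1-\epsilon)\xi=(1-\epsilon-\epsilon D_n)(z_i+\xi)+\epsilon\Psi_n(1+z_i).$$
This can be solved with $D_n\in[0,\ell]$ and $|\Psi_n|\le L$ exactly when
$$|z_{i+1}+\epsilon+(1-\epsilon)\xi|\le(1-\epsilon)|z_i+\xi|+\epsilon L(1+z_i).$$
At $\xi=0$ the inequality is strict, because (5) gives
$$1/C+|z_i|<2(C+1)/C^2<L(1+z_i).$$
So for small $\xi>0$, the sequence $\mathbf d$ solves (4) with $C$-periodic $\mathbf\Psi(t)$ and $\mathbf D(t)$.

Next, we realize these slopes by fixed functions. Let $\phi^0$ be continuously differentiable, with slopes in $[-\ell/2,0]$ and values in $\frac12\bigcap_n\mathcal Q_n$, and equal to $-\ell(v-1)/2$ near $v=1$. For a $C$-periodic scalar sequence $\bar q$, set
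$$w(t)=\bar q(t)+\frac{\bar q(t+1)-\bar q(t)}\epsilon,\qquad \bar v(t)=1-\frac{2w(t)}\ell.$$
The map $\bar q\mapsto w$ is linear and invertible. We can therefore choose $\bar q$ arbitrarily small, with $\bar q$ and $\bar v$ each taking $C$ distinct values. Let $\zeta$ be continuously differentiable, with small support, $|\zeta'|\le1$, and $\zeta(x)=x$ near 0. Define
$$\psi_n(q)=\sum_{t=0}^{C-1}\Psi_n(t)\,\zeta(q-\bar q(t)),\qquad \phi_n(v)=\phi^0(v)+\sum_{t=0}^{C-1}\Big(\frac\ell2-D_n(t)\Big)\zeta(v-\bar v(t)).$$
If $\bar q$ and the support of $\zeta$ are small enough, these functions satisfy Assumption II.1 with $L_\psi\le L$ and $L_\phi\le\ell$. Under the load $\hat{\mathbf v}(t)=\bar v(t)\mathbf 1-\bar q(t)\mathbf X\mathbf 1$, the sequence $\bar q(t)\mathbf 1+s\,\mathbf d(t)$ solves (2) for all small $s$.

Finally, $\epsilon\le2/(2+\kappa)$, and $L^2(1+\ell/K)\to4/K<1$ as $C\to\infty$ for every $K>4$. ∎

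### B. Necessity on Line Feeders

The matrix in Theorem III.2 has negative entries, so it does not come from a feeder, and the example uses one particular stepsize. We now remove both restrictions, at the cost of the constant.

The instability has two phases. In the first, the loads switch the voltage feedback of different DERs on and off, and this turns a unit injection into two large opposite injections at nearby buses. In the second, these injections decay at slightly different rates because their functions $\psi_n$ differ. The imbalance left over is larger than the original injection.

Let $g_x=\mathbb 1_{(0,x)}\in L^2(0,\infty)$. To an injection vector $\mathbf q$ we associate the *flow* $f=\sum_nq_ng_{x_n}$ along the line. By (1), $(\mathbf X\mathbf q)_n=\langle f,g_{x_n}\rangle$.

For a finite set $\mathcal S\subset[0,\infty)$, let $P_{\mathcal S}$ be the orthogonal projection onto $\{g_x:x\in\mathcal S\}^\perp$. It subtracts from $f$ its mean on each interval between consecutive points of $\mathcal S\cup\{0\}$. This is the effect of letting DERs at the points of $\mathcal S$ cancel their voltage deviations.

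One projection at most doubles the largest flow, and none increases the energy $\|f\|^2$. To obtain large injections, we must therefore move the energy into ever shorter segments while losing little of it. The next lemma provides one such move. Write $\chi_y=\mathbb 1_{(1-y,1)}$.

**Lemma III.3** *(Transfer to a shorter segment):* Let $0<z<y\le1$ and $0=s_0<s_1<\dots<s_r$. For $u\in\{y,z\}$ put
$$U_u=P_{\{1-u,\,1+s_0\}}P_{\{1-u,\,1+s_1\}}\cdots P_{\{1-u,\,1+s_r\}}.$$
Then $T_{y,z}=P_{\{1-z\}}P_{\{1+s_0,\dots,1+s_r\}}U_z^*U_y$ is a product of $2r+4$ projections, and
$$T_{y,z}\,\chi_y=(1-z)\,y\,\Sigma\,\chi_z,\qquad \Sigma=\sum_{i=1}^r\frac{s_i-s_{i-1}}{(y+s_i)(z+s_i)}.$$

*Proof.* Let $I_i=(1+s_{i-1},1+s_i)$. Apply the factors of $U_u$ to $\chi_u$, starting with index $r$. By induction, after the factor with index $i$ the flow is
$$\chi_u-\frac u{u+s_i}\mathbb 1_{(1-u,\,1+s_i)}-\sum_{i'>i}\frac u{u+s_{i'}}\mathbb 1_{I_{i'}}.$$
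At $i=0$ the first two terms cancel, so $U_u\chi_u=-\sum_{i=1}^r\frac u{u+s_i}\mathbb 1_{I_i}$.

Every factor of $U_z^*$ preserves the span of the orthogonal functions $\chi_z,\mathbb 1_{I_1},\dots,\mathbb 1_{I_r}$. Hence $U_z^*U_y\chi_y$ lies in that span, and its coefficient on $\chi_z$ is $\langle U_y\chi_y,U_z\chi_z\rangle/z=y\Sigma$. The next projection annihilates each $\mathbb 1_{I_i}$ and maps $\chi_z$ to $\chi_z-zg_1$. The last one maps $\chi_z-zg_1$ to $(1-z)\chi_z$. ∎

The lemma emits the energy into a waveform and reabsorbs it by the reversed process, an idea borrowed from quantum state transfer [13]. With a long, fine grid, the mismatch loss is of second order in $\log(y/z)$, so many small moves lose little, as in the Zeno effect [14]. We must also carry out all the projections in bounded time with the smallest possible order of gain.

For a constant $\mathbf\Psi$, a *schedule* is a finite sequence $\mathbf D(0),\dots,\mathbf D(N-1)$, repeated periodically. Its monodromy matrix is $\mathbf W=\mathbf J(N-1)\cdots\mathbf J(0)$.

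**Lemma III.4** *(A destabilizing schedule):* There is an absolute constant $K$ with the following property. For every $L\in(0,1)$ there are a line feeder, a diagonal matrix $\mathbf\Psi\succeq0$ with largest entry $L$, and $\ell>0$ such that
$$\ell\|\mathbf X\|<K\,\frac{1-L^2}{L^2}, \tag{6}$$
and such that, whenever $0<\epsilon\ell\|\mathbf X\|\le2$, some schedule with entries in $\{0,\ell\}$ has $\det(\mathbf I-\mathbf W)<0$.

*Proof.* Set $a=\min\{1,2(1-L)\}$ and $\sigma=\min\{L,1/2\}$. Then
$$L=1-a+a\sigma,\qquad a/\sigma^2\le4(1-L^2)/L^2. \tag{7}$$
Let $c=e^{-808}$ and $\Gamma=800/c^2$. Let $m$ be the least positive integer with $\sigma m^{20}\ge\Gamma$, and put $\eta=m^{-40}$. Then $m\ge2$ and
$$\Gamma\le\sigma/\sqrt\eta\le2^{20}\Gamma. \tag{8}$$
Two more absolute constants, $\tau\in(0,1/288]$ and $\Lambda\ge1/\tau$, are fixed in Step 3.

*Step 1: A cascade with bounded loss.* Define
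$$y_j=\Big(\frac{m+1-j}{mj}\Big)^{20},\qquad j=1,\dots,m.$$
These numbers decrease from $y_1=1$ to $y_m=\eta$. For $1\le j<m$, put $\mu_j=\min\{j,m-j\}$ and $\theta_j=\frac12\log(y_j/y_{j+1})$. Directly from the definition,
$$\eta\mu_j^{20}\le y_{j+1},\qquad y_j\le j^{-20},\qquad \theta_j\le\frac{20}{\mu_j},\qquad \sum_j\mu_j^{-2}<4.$$

*Stage $j$* is the operator of Lemma III.3 with
$$y=y_j,\qquad z=y_{j+1},\qquad r=k^2,\qquad s_i=i\bar y/k,$$
where $k=4\mu_j^2$ and $\bar y=(y+z)/2$. It has at most $36\mu_j^4$ factors $P_{\mathcal S}$. These involve at most $19\mu_j^4$ nonzero points, all in $(0,5]$ because $k\bar y\le4$. In each factor, consecutive points of $\mathcal S\cup\{0\}$ are at distance at least
$$z/k\ge\eta\mu_j^{18}/4. \tag{9}$$

Since $(y+s_i)(z+s_i)\le(\bar y+s_i)^2$,
$$\bar y\,\Sigma\ge k\sum_{i=1}^{k^2}\frac1{(k+i)^2}\ge\frac k{k+1}-\frac k{k^2+k+1}\ge1-\frac2k.$$
So stage $j$ maps the unit vector $\chi_y/\sqrt y$ to $c_j\chi_z/\sqrt z$, where
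$$c_j=(1-z)\sqrt{yz}\,\Sigma\ge\frac{(1-z)(1-2/k)}{\cosh\theta_j}\ge e^{-202/\mu_j^2}.$$
Here we used $z\le2/k=1/(2\mu_j^2)$, the bound $1-u\ge e^{-2u}$ on $[0,\frac12]$, and $\cosh\theta\le e^{\theta^2/2}$. The composition $T$ of stages $1,\dots,m-1$ therefore satisfies
$$\|T\|\le1,\qquad Tg_1=c'\chi_\eta/\sqrt\eta\quad\text{with }c'\ge c. \tag{10}$$

*Step 2: The feeder.* Until Step 5 we let DERs share a position, with $\mathbf X$ still given by (1). For each stage $j$ and each of its nonzero points, place there a separate group of $\lceil(m/\mu_j)^6\rceil$ DERs. Their total number is
$$C_0\le38m^6\sum_j\mu_j^{-2}\le152m^6.$$
Add one DER at position $20C_0$, for which $D_n(t)$ will always be zero. Its only role is to ensure $\|\mathbf X\|\ge20C_0$. Set $\Psi_n=L$ for the DERs at position 1 and $\Psi_n=1-a$ for the others, and take
$$\ell=\frac{a\Lambda}{\eta m^6}.$$

We treat all stepsizes $0<\epsilon\le1/(10C_0\ell)$. Put $\omega=\epsilon a/(1-\epsilon a)$. Since $\ell\ge a$, we have $\epsilon a\le1/10$, and so
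$$\omega\le\frac a{5C_0\ell}\le\frac{m^{-34}}\Lambda\le\tau m^{-6}. \tag{11}$$
Let $\mathbf E$ be the diagonal indicator matrix of the DERs at position 1. By (7),
$$\mathbf J(t)=\frac1{1+\omega}\Big(\mathbf I+\omega\sigma\mathbf E-\frac\omega a\mathbf D(t)\mathbf X\Big). \tag{12}$$

Let $F$ map an injection vector to its flow, and let $\mathcal H$ be the range of $F$. For $f\in\mathcal H$, the total injection at position 1 is $\lambda(f)=f(1^-)-f(1^+)$. Define operators on $\mathcal H$ by
$$Ef=\lambda(f)g_1,\qquad G(t)=\frac1a\sum_nD_n(t)\,g_{x_n}\otimes g_{x_n}.$$
Then
$$F\mathbf J(t)=(1+\omega)^{-1}\big(I+\omega\sigma E-\omega G(t)\big)F.$$
By (11), $0\preceq\omega G(t)\preceq I$. The positions next to 1 are at distance $\eta$ on the left and at least $\eta/4$ on the right. The Cauchy–Schwarz inequality then gives
$$\|E\|=\|\lambda\|\le3/\sqrt\eta. \tag{13}$$

*Step 3: The transfer phase.* We go through the factors of $T$ in the order in which they act. For a factor $P_{\mathcal S}$ of stage $j$, set $D_n=\ell$ on the stage-$j$ groups at the points of $\mathcal S$, and $D_n=0$ elsewhere. Keep these values for $N_j=\lceil\tau/(\omega\mu_j^6)\rceil$ steps. During these steps,
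$$G=b\sum_{x\in\mathcal S}g_x\otimes g_x\qquad\text{with}\quad b\ge\frac\Lambda{\eta\mu_j^6}.$$

The kernel of $G$ is the range of $P_{\mathcal S}$ in $\mathcal H$. Its nonzero eigenvalues are $b$ times those of the Gram matrix of the nonzero $g_x$, $x\in\mathcal S$. The latter are at least a quarter of the smallest gap $\Delta$ of $\mathcal S\cup\{0\}$. Indeed, if $f=\sum_iu_ig_{x_i}$ takes the values $f_i$ on consecutive intervals, then $u_i=f_i-f_{i+1}$, so $\sum u_i^2\le4\sum f_i^2\le4\|f\|^2/\Delta$.

By (9), the nonzero eigenvalues of $G$ are thus at least $\Lambda\mu_j^{12}/16$. Consequently,
$$\|(I-\omega G)^{N_j}-P_{\mathcal S}\|\le e^{-\Lambda\tau\mu_j^6/16}\le\frac{16}{\Lambda\tau\mu_j^6}.$$
Summed over all factors of $T$, these errors are at most $2304/(\Lambda\tau)$. By (11), $\omega N_j\le2\tau\mu_j^{-6}$, so the total number $N'$ of steps satisfies $\omega N'\le288\tau\le1$.

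Let $\tilde T$ be the product of the operators $I+\omega\sigma E-\omega G(t)$ over these steps. All the operators $I-\omega G(t)$ and $P_{\mathcal S}$ have norm at most 1. Telescoping and using (13), we obtain
$$\|\tilde T-T\|\le\frac{2304}{\Lambda\tau}+\exp\Big(\frac{864\,\tau\sigma}{\sqrt\eta}\Big)-1.$$
By (8), we can fix first $\tau$ and then $\Lambda$, independently of $L$ and $\epsilon$, so that $\|\tilde T-T\|\le c/12$.

*Step 4: The idle phase.* Let $N$ be the least integer with $\alpha:=(1+\omega)^{-N}\le c/100$. Then
$$\alpha\ge c/200,\qquad 4<\omega N\le1+2\log(100/c). \tag{14}$$
Set $\mathbf D(t)=0$ for $N'\le t<N$. Since $E^2=E$ and $\omega(N-N')\ge1$, we have $(I+\omega\sigma E)^{N-N'}=I+\beta E$ with $\beta\ge\sigma$. So $\mathbf W$ induces on $\mathcal H$ the operator $W=\alpha(I+\beta E)\tilde T$. As $E$ has rank one,
$$\det(I-W)=\det(I-\alpha\tilde T)\,\big[1-\alpha\beta\,\lambda(Zg_1)\big],\qquad Z=\tilde T(I-\alpha\tilde T)^{-1}.$$

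Since $\|\tilde T\|\le2$, we have $\|Z-\tilde T\|\le4\alpha/(1-2\alpha)\le c/12$, and hence $\|Z-T\|\le c/6$. Now (10) and (13) give $\lambda(Zg_1)\ge c/(2\sqrt\eta)$. By (8) and (14), the bracket is at most $1-c^2\Gamma/400=-1$. Moreover, $\det(I-\alpha\tilde T)\ge2^{-\dim\mathcal H}$, because $\alpha\tilde T$ is real and has norm at most $1/2$.

The kernel of $F$ is annihilated by $\mathbf X$ and preserved by $\mathbf E$. By (12), each eigenvalue of $\mathbf W$ on it equals either $\alpha$ or
$$\Big(\frac{1+\omega\sigma}{1+\omega}\Big)^N\le e^{-\omega N/4}<\frac12.$$
Multiplying the determinants on $\ker F$ and on $\mathcal H$ gives
$$\det(\mathbf I-\mathbf W)\le-2^{-C},\qquad C=C_0+1. \tag{15}$$

*Step 5: Distinct positions.* Move each of the first $C_0$ DERs by at most $\xi$, so that all positions are distinct and positive. Keep $\mathbf\Psi$ and the schedules unchanged. Each $\mathbf J(t)$ has norm at most $1+O(\epsilon)$ and changes by $O(\epsilon\xi)$, while $\epsilon N\le\omega N/a$ is bounded by (14). Thus $\mathbf W$ is bounded and changes by $O(\xi)$, with constants independent of $\epsilon$.

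By (15), one small $\xi$ therefore keeps the determinant negative for all $\epsilon\le1/(10C_0\ell)$. It also ensures
$$20C_0\le\|\mathbf X\|\le\operatorname{tr}\mathbf X\le26C_0.$$
The lower bound shows that every $\epsilon$ with $\epsilon\ell\|\mathbf X\|\le2$ is covered. The upper bound and (8) give
$$\ell\|\mathbf X\|<4000\,a\Lambda/\eta\le4000\cdot2^{40}\Lambda\Gamma^2\,a/\sigma^2.$$
By (7), this proves (6). ∎

We can now return to the nonlinear closed loop. A *deadband curve* of slope $\ell$, as used in [15], is
$$\phi_n(v)=-\operatorname{sgn}(v-1)\,\min\big\{\ell\max\{|v-1|-\delta,0\},\ \bar\phi_n\big\},\qquad \delta,\bar\phi_n>0.$$

**Theorem III.5** *(Necessity of (C3) on line feeders, up to an absolute constant):* There is an absolute constant $K$ with the following property. For every $L\in(0,1)$ there are a line feeder, linear functions $\psi_n$ with $L_\psi=L$, and $\ell>0$ satisfying
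$$L^2\big(1+\ell\|\mathbf X\|/K\big)<1,$$
such that the statements below hold for every $\epsilon\in(0,1]$ with $\epsilon\ell\|\mathbf X\|\le2$. This range includes every stepsize allowed by (3) when $L_\phi=\ell$.

(a) For any functions $\phi_n$ that satisfy Assumption II.1 and each have Lipschitz constant $\ell$, some periodic load profile gives (2) two distinct periodic solutions.

(b) If these $\phi_n$ are deadband curves, there is a periodic load profile with $|\hat v_n(t)-1|\le\delta$ for all $n$ and $t$ under which the solution $\mathbf q\equiv\mathbf 0$ is unstable.

*Proof.* Take the feeder, $\mathbf\Psi$, and $\ell$ of Lemma III.4, and set $\psi_n(q)=\Psi_nq$. The displayed inequality is (6).

(a) After a small perturbation, the schedule of Lemma III.4 has entries in $(0,\ell)$ and still satisfies $\det(\mathbf I-\mathbf W)<0$. For the zero schedule of the same length, $\mathbf W$ is diagonal with entries in $[0,1)$. The determinant is therefore positive for schedules with small positive entries. By continuity, it vanishes for some schedule with entries in $(0,\ell)$. For that schedule, (4) has a nonzero $N$-periodic solution $\mathbf d$.

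Let $s>0$ be small and $\Delta_n(t)=s(\mathbf X\mathbf d(t))_n$. We claim that there are $N$-periodic numbers $\bar v_n(t)$ with
$$\phi_n\big(\bar v_n(t)+\Delta_n(t)\big)-\phi_n\big(\bar v_n(t)\big)=-D_n(t)\Delta_n(t). \tag{16}$$
This is trivial if $\Delta_n(t)=0$. Otherwise, consider the continuous function
$$v\mapsto\frac{\phi_n(v)-\phi_n(v+\Delta_n(t))}{\Delta_n(t)}.$$
It tends to 0 as $v\to\infty$, since $\phi_n$ is monotone and bounded. Because $D_n(t)<\ell$, there is a point at which $-\phi_n'>D_n(t)$, and there the function exceeds $D_n(t)$ for small $s$. The intermediate value theorem gives (16).

For a prescribed $N$-periodic sequence $\mathbf u$, the recursion
$$\mathbf q(t+1)=(1-\epsilon)\mathbf q(t)+\epsilon\big(\mathbf\Psi\mathbf q(t)+\boldsymbol\phi(\mathbf u(t))\big)$$
is a contraction of $\mathbb R^C$ that preserves $\mathcal Q$. It has a unique $N$-periodic solution, and that solution lies in $\mathcal Q$. Let $\bar{\mathbf q}$ be the solution for $\mathbf u=\bar{\mathbf v}$. By (4) and (16), the solution for $\mathbf u=\bar{\mathbf v}+s\mathbf X\mathbf d$ is $\bar{\mathbf q}+s\mathbf d$. Both solve (2) under the load $\hat{\mathbf v}=\bar{\mathbf v}-\mathbf X\bar{\mathbf q}$.

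(b) Use the schedule of Lemma III.4 itself. Since $\det(\mathbf I-\mathbf W)<0$, the matrix $\mathbf W$ has a real eigenvalue $\nu>1$. Hence (4) has a nonzero solution with $\mathbf d(t+N)=\nu\,\mathbf d(t)$. Define the $N$-periodic load
$$\hat v_n(t)=\begin{cases}1+\delta\operatorname{sgn}\big((\mathbf X\mathbf d(t))_n\big)&\text{if }D_n(t)=\ell,\\ 1&\text{if }D_n(t)=0.\end{cases}$$
Then $\mathbf q\equiv\mathbf 0$ solves (2). For $s>0$, so does $s\,\mathbf d(t)$, until it leaves the set
$$\big\{\mathbf q\in\mathcal Q:\ |(\mathbf X\mathbf q)_n|\le\min\{\delta,\bar\phi_n/\ell\}\text{ for all }n\big\}.$$
This set is a fixed neighborhood of $\mathbf 0$, and the solution leaves it however small $s$ is. ∎

**Remark III.6** *(Trade-off between the two slopes):* In part (a) the $\phi_n$ may be smooth and strictly decreasing. Then RP-SC holds, and under (3) every frozen load has a unique, locally stable equilibrium. So RP-SC does not extend to time-varying loads for any $L_\psi>0$.

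Consider the supremum of the loop gains below which (2) forgets its initial condition on every radial feeder, for all small stepsizes. Theorems III.1 and III.5 place it between $4(1-L_\psi^2)/L_\psi^2$ and $K(1-L_\psi^2)/L_\psi^2$. Once a bound on $L_\psi$ is chosen, (C3) is a monotonicity and slope limit of the kind already enforced during training in [1]. For $L_\psi=1/2$ it allows $\kappa<12$, whereas CVP-SC requires $\kappa<1/2$. •

**Remark III.7** *(Unequal response times):* With $\psi_n(q)=\Psi_nq$, rule (2) is a voltage-only rule with curve $\phi_n/(1-\Psi_n)$ and individual stepsize $\epsilon(1-\Psi_n)$. For $L\le1/2$, the construction uses only the two stepsizes $\epsilon$ and $(1-L)\epsilon$. Part (b) therefore applies to ordinary deadband controllers. An arbitrarily small relative mismatch $L$ between their stepsizes permits instability at a loop gain of order $L^{-2}$. •

## IV. Case Study

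We apply the results in two settings. Both calculations are analytical.

*A feeder with four DERs:* The effect does not need many devices. Place DERs at positions $0.999$, $1$, $1.01$, and $1.11$. Let the second use $\psi_2(q)=0.9q$, and let the others use $\psi_n=0$. Then (12) holds with $a=1$ and $\sigma=0.9$. Lemma III.3 with $y=1$, $z=0.001$, $s_1=0.01$, and $s_2=0.11$ gives a product $T$ of eight projections with
$$\lambda(Tg_1)=0.999\Big(\frac{0.01}{1.01\cdot0.011}+\frac{0.1}{1.11\cdot0.111}\Big)>1.7.$$
On the four-dimensional space $\mathcal H$, the factor $P_{\{1,\,1.01,\,1.11\}}$ has rank one. Hence $T$ has rank one and $|\operatorname{tr}T|\le1$.

Let $\epsilon\le1/(10\ell)$. Run each projection for $\lceil\ell^{-1/2}/\omega\rceil$ steps, and then idle for $\lceil3/\omega\rceil$ steps. The estimates of Step 3 show that, as $\ell\to\infty$ and uniformly in $\epsilon$,
$$W\to e^{-3}\big(I+(e^{2.7}-1)E\big)T.$$
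The limit has rank one, and its trace is at least $1.7(e^{-0.3}-e^{-3})-e^{-3}>1.1$. So $\det(\mathbf I-\mathbf W)<0$ for all large $\ell$. The proof of Theorem III.5 uses only this sign, so conclusions (a) and (b) hold on this feeder for all large $\ell$ and all $\epsilon\le1/(10\ell)$.

*The controllers of [1]:* For the two RP-SC designs on the IEEE 37-bus feeder, the right-hand side of (3) is reported as $0.7916$ and $0.6471$. Thus $L_\psi+\kappa<1.53$ and $L_\psi+\kappa<2.1$, respectively. The time-varying experiment in [1] uses $\epsilon=0.1$, which meets the stepsize bound of Theorem III.1. Condition (C3) holds if $L_\psi\le0.93$ in the first case and $L_\psi\le0.87$ in the second. The text of [1] does not give $L_\psi$ separately. Under these bounds, its controllers are certified on the linearized model for every load profile.

## V. Conclusions

Giving a local OPF surrogate its own reactive power as an argument has a cost that constant loads do not reveal. On the linearized model with arbitrary load profiles, a reactive power slope $L_\psi$ limits the loop gain that is safe on all radial feeders to order $(1-L_\psi^2)/L_\psi^2$. Constraint (C3) attains this order, and its constant is optimal over positive definite matrices for the stepsizes of Theorem III.1.

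The counterexamples are worst cases. They use coordinated loads and widely different line reactances, and the constant $K$ that the proof yields is far too large to guide design. It remains open to find the best constant on radial feeders, to determine how much a rate limit on the loads relaxes the constraint, and to extend the results to AC power flow.
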